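# Stopping Criteria for Robust Markov Decision Processes: Short, Uniform, Self-Contained

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. Meggendorfer, Weininger, and Wienhöft showed that bounded value iteration solves RMDPs with closed, constant-support uncertainty sets, with sound and converging error bounds. We give a new proof of this theorem. It is *short*: the value solves the collapsed Bellman equation, and a comparison principle forces the two bounds together. It is *uniform*: the same argument covers total reward, stochastic shortest path, and long-run average reward, maximized or minimized. It is *self-contained*: it uses no result on stochastic games, no existence theorem for optimal policies, and no contraction estimate.

## 1 Introduction

**Robust Markov decision processes.** RMDPs (Iyengar 2005; Nilim and El Ghaoui 2005) model decisions under imprecisely known probabilities. Without discounting, value iteration gives no direct indication of its distance from the value. Meggendorfer, Weininger, and Wienhöft (2025), henceforth MWW, remedy this for closed uncertainty sets with constant support. They collapse end components and then iterate a lower and an upper bound. Their main theorem (Thm. 4 there, Thm. 1 here) says that both bounds are always valid and that their gap vanishes.

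**The Existing Proof.** MWW relate the RMDP to an infinite-action stochastic game and obtain optimal policies from the continuity of values. They translate policies between the original and the collapsed model and construct a weighted norm for Banach's theorem. They detect infinite values with algorithms for reachability and Büchi games. For average reward, they import a reduction and a stopping criterion from non-robust models.

**Technical Contribution.** We replace this chain by two observations.

Firstly, cutting a path at its first exit from an end component shows that the value of the *original* RMDP is a fixpoint of the *collapsed* update (Lem. 1). The argument is the same for every objective, and the collapsed model never has to be analyzed as a game.

Secondly, if the two bounds stayed apart, the states of largest gap would contain an end component that collapsing has missed (Lems. 2 and 3). Lem. 2 also identifies the states of infinite value.

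We also prove that the algorithm's two subroutines, initialization and evaluation of end components, are correct (Apps. A and B). Beyond elementary analysis and probability, we use only the decomposition into maximal end components and the strong law for bounded martingale differences.

**Related Work.** The algorithm is MWW's. Collapsing is due to Brázdil et al. (2014) and Haddad and Monmege (2018). Baier et al. (2017) treat total rewards, and Ashok et al. (2017) treat average rewards. Uniqueness of Bellman fixpoints under conditions on improper policies goes back to Bertsekas and Tsitsiklis (1991) and, for games, Patek and Bertsekas (1999).

The closest recent work is by Heck et al. (2026). They allow arbitrary compact uncertainty sets, but use a different operator and treat maximal total reward with finite values. Their uniqueness proof, following Eisentraut et al. (2022), finds a trap among the states of largest discrepancy. Our Lems. 2 and 3 use the same idea. Wang and Atia (2026) solve the average-reward gain-bias equations for a class of models containing ours and analyze a different algorithm.

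Our other tools are classical as well. Passing to upper and lower limits before comparing is the method of Barles and Souganidis (1991). App. A uses the standard fixpoint for almost-sure reachability (de Alfaro and Henzinger 2000). App. B uses the bounds of Odoni (1969), damping (Schweitzer 1971; Ishikawa 1976; for games, Akian et al. 2023), and bounded span in communicating models (Bather 1973; for RMDPs, Wang and Si 2025). Our contribution is the organization around Lems. 1 and 2, which yields the whole theorem from elementary steps.

## 2 Preliminaries

**Robust MDP.** An RMDP $\mathcal M=(S,A,\mathcal P,r)$ has finitely many states and actions, and each state $s$ has a non-empty set $A(s)$ of available actions. Each *pair* $(s,a)$ with $a\in A(s)$ has a reward $r(s,a)\in\mathbb N$ and a non-empty set $\mathcal P(s,a)$ of distributions on $S$. The largest reward is $r_{\max}$.

Throughout, $\mathcal M$ is *closed constant-support*: each $\mathcal P(s,a)$ is closed, and all its members have the same support $\mathrm{Post}(s,a)$. By compactness, the positive transition probabilities have a minimum $p_{\min}>0$. We write $p\cdot x=\sum_{s\in\operatorname{supp}p}p(s)x(s)$, allowing $x(s)=\infty$.

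In each step, the agent chooses an action and the environment then chooses a distribution from the corresponding set. Their policies $\pi$ and $\tau$ may depend on the whole history, and the agent may randomize.

**Objectives.** A path $s_0a_0s_1a_1\dots$ has one of the following payoffs.

- *Total reward (TR):* $\sum_t r(s_t,a_t)$.
- *Stochastic shortest path (SSP):* the total reward if the path visits a target state, and $\infty$ otherwise. A target has a single action, a self-loop of reward $0$. This is MWW's variant $\star=\infty$ of TR. No proper policy is assumed to exist.
- *Long-run average reward (LRA):* $\liminf_N\frac1N\sum_{t<N}r(s_t,a_t)$.

The agent's direction is $\mathit{opt}\in\{\max,\min\}$, and $\overline{\mathit{opt}}$ is the opposite one. The value $V(s)\in[0,\infty]$ is $\sup_\pi\inf_\tau\mathbb E_s^{\pi,\tau}[\mathrm{Payoff}]$ for $\mathit{opt}=\max$ and $\inf_\pi\sup_\tau\mathbb E_s^{\pi,\tau}[\mathrm{Payoff}]$ for $\mathit{opt}=\min$.

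**End Components.** An *end component (EC)* is a non-empty set of pairs whose successors all lie among its own states and whose transition graph is strongly connected. This notion depends only on $\mathrm{Post}$. Among the ECs inside a given set of pairs, the maximal ones have disjoint state sets and can be computed in polynomial time (de Alfaro 1997).

**Problem Statement.** An *anytime algorithm* produces sequences $L_i,U_i$ with $L_i\le V\le U_i$ for all $i$ and $U_i-L_i\to0$, where $\infty-\infty=0$. It is *implicit* if it does not construct the induced stochastic game, whose actions are the members of the uncertainty sets. Our algorithm accesses these sets only by optimizing linear functions over them.

## 3 Connection between Value and Collapsed Update

To treat all objectives together, put $c=r$ for TR and SSP, and $c=0$ for LRA. Then in every case

$$\mathrm{Payoff}(s\,a\,\rho)=c(s,a)+\mathrm{Payoff}(\rho).\tag{1}$$

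**Blocks and Options.** A *component* is a maximal EC among those on which $c$ vanishes. A pair is *internal* if it belongs to a component, and an *exit* otherwise. An exit need not lead out of its component. The *blocks* are the state sets of the components and the singletons of the remaining states. We identify a component with its block. The *options* of a block are its exits and, if it is a component, an additional option $\mathit{stay}$.

**Definition 1 (Staying Value).** A number $g(C)\in[0,\infty]$ is a *staying value* of a component $C$ if the following hold from every state of $C$.

- **(S1)** The agent has a policy that uses only internal pairs and, against every environment, almost surely obtains $g(C)$ or better.
- **(S2)** The environment can fix distributions for the internal pairs so that, against every agent, almost surely the path uses an exit or the agent obtains $g(C)$ or worse.

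For TR, $g(C)=0$ is a staying value. For SSP, take $g(C)=0$ if $C$ is a target and $g(C)=\infty$ otherwise. For LRA, Lem. 5 provides staying values, and its proof does not depend on the other lemmas.

**Definition 2 (Collapsed Update).** For $x\colon S\to\mathbb R\cup\{\infty\}$, the option $\mathit{stay}$ of $C$ is worth $Q_x(\mathit{stay})=g(C)$, and an exit $e$ is worth

$$Q_x(e)=c(e)+\overline{\mathit{opt}}_{p\in\mathcal P(e)}\;p\cdot x.$$

On each block $C$, the function $Bx$ takes the value $\mathit{opt}_o\,Q_x(o)$, where $o$ ranges over the options of $C$.

The optimum over $p$ is attained, since $p\cdot x$ is either continuous or identically $\infty$ on $\mathcal P(e)$. We call a function that is constant on blocks an *estimate*, and write $x(C)$ for its value on $C$.

On estimates, $B$ is the Bellman update of MWW's model $\mathsf{COLLAPSE}(\mathcal M)$. There, each block is a state and its options are the actions. The action $\mathit{stay}$ pays $g(C)$ and leads to a sink whose estimate is held at $0$. For LRA, as in Ashok et al. (2017), all maximal ECs are collapsed and only $\mathit{stay}$ carries reward.

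We write $B_g$ when the dependence on $g$ matters. Three properties are immediate.

- **(B1)** $B_gx$ is monotone in $x$ and $g$.
- **(B2)** $B_{g+\eta}(x+\eta)=B_gx+\eta$ for every real $\eta$.
- **(B3)** Where $B_gx$ is infinite depends only on where $x$ and $g$ are infinite.

**Executing an Option.** The agent executes $\mathit{stay}$ by following (S1). It executes an exit $(s',a)$ by choosing internal actions uniformly at random until it is in $s'$, and then playing $a$. This succeeds almost surely against every environment, because each stretch of $|S|$ steps visits $s'$ with conditional probability at least $(p_{\min}/|A|)^{|S|}$. By (1), the internal steps do not affect the payoff.

**Lemma 1 (First Exit).** $V=BV$. In particular, $V$ is an estimate.

*Proof.* Let $s$ lie in the block $C$, and first let $\mathit{opt}=\max$. Put $W_\varepsilon=\min(V-\varepsilon,1/\varepsilon)$. Then $Q_{W_\varepsilon}(e)\to Q_V(e)$ as $\varepsilon\to0$ for every exit $e$. For infinite $Q_V(e)$, this uses $p_{\min}>0$.

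If $C$ is a component, executing $\mathit{stay}$ guarantees $g(C)$. The agent can also execute any exit $e$ of $C$ and, from the resulting state $s'$, follow a policy guaranteeing $W_\varepsilon(s')$. By (1), this guarantees $Q_{W_\varepsilon}(e)$. Hence $V(s)\ge BV(s)$.

Conversely, fix an agent policy $\pi$. The environment follows (S2) until the first exit $e$ and answers it with a distribution attaining $Q_V(e)$. From the resulting state $s'$, it plays a reply that holds the continuation of $\pi$ to at most $V(s')+\varepsilon$. Almost every path without an exit pays at most $g(C)$. Conditioned on any history ending with a first exit $e$, the expected payoff is at most $Q_V(e)+\varepsilon$ by (1). Hence $V(s)\le BV(s)+\varepsilon$.

For $\mathit{opt}=\min$, reverse the inequalities and exchange the roles of $W_\varepsilon$ and $V+\varepsilon$. ∎

## 4 Comparison instead of Contraction

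MWW obtain termination from Banach's theorem. For minimization, this route needs further argument, because $B$ need not be a contraction.

**Example 1 (No Contraction).** A minimizing agent may loop at cost $1$ or move to a target at cost $10$. With the target's estimate at $0$, the update is $x\mapsto\min(1+x,10)$. It is a translation on $[0,9]$, so it contracts in no norm.

We use only the maximality of the components, in the following form.

**Lemma 2 (No Traps).** Let $Z$ be a non-empty set of blocks and $y$ an estimate that is finite on $Z$. It is impossible that every $C\in Z$ has an exit $e_C$, with all successors in $Z$, and a distribution $p_C\in\mathcal P(e_C)$ such that

$$y(C)\ge c(e_C)+p_C\cdot y.$$

*Proof.* Suppose otherwise, and let $Z'$ consist of the blocks of $Z$ on which $y$ is smallest. For $C\in Z'$, the inequality and $c\ge0$ force $c(e_C)=0$ and put all successors of $e_C$ in $Z'$.

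Draw edges from each $C\in Z'$ to the blocks that $e_C$ can reach in one step, and take a bottom strongly connected set of this graph. The internal pairs and chosen exits of its blocks form an EC on which $c$ vanishes. This EC lies in a component, so all its pairs are internal. But it contains an exit. ∎

**Lemma 3 (Comparison).** Let $x,y$ be estimates that are infinite on the same blocks. If $x\le Bx$ and $By\le y$, then $x\le y$.

*Proof.* Suppose that the maximum $\delta$ of $x-y$ over the blocks with finite entries is positive. Let $Z$ be the set of blocks attaining it.

In each $C\in Z$, we let the maximizing player choose optimally for $x$ and the minimizing player optimally for $y$. Whichever role the agent has, its option $o$ satisfies $x(C)\le Q_x(o)$ and $Q_y(o)\le y(C)$. So $o$ is not $\mathit{stay}$, which would give $x(C)\le g(C)\le y(C)$. The environment's choice $p\in\mathcal P(o)$ then satisfies

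$$x(C)\le c(o)+p\cdot x\qquad\text{and}\qquad c(o)+p\cdot y\le y(C).$$

By the second inequality, $y$ and hence $x$ are finite on the successors of $o$. Subtracting gives $\delta\le p\cdot(x-y)$, so all these successors lie in $Z$. The second inequality now contradicts Lem. 2. ∎

## 5 Anytime Value Iteration

**Initializing the Bounds.** Let $F$ be the set of blocks of finite value and $n$ the number of all blocks.

**Lemma 4 (Initialization – Proof in App. A).** For TR and SSP, $F$ can be computed from the supports and rewards in polynomial time, and $V\le n\,r_{\max}/p_{\min}^{\,n}$ on $F$.

For LRA, $F$ contains every block and $V\le r_{\max}$. So in all cases we have a finite bound $t$ for $V$ on $F$. Any such bound will do.

**Long-Run Average Reward.** For a component $C$, define the update on $\mathbb R^C$ that uses only internal pairs:

$$Tx(s)=\mathit{opt}_{a:\,(s,a)\text{ internal}}\Big(r(s,a)+\overline{\mathit{opt}}_{p\in\mathcal P(s,a)}\;p\cdot x\Big).$$

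MWW bound the staying value by the smallest and largest increment of value iteration inside $C$. We apply the usual aperiodicity transformation to this iteration. It is needed even on a two-cycle with rewards $0$ and $1$.

**Lemma 5 (Staying Values – Proof in App. B).** For LRA, let $x_0=0$ and $x_{k+1}=\frac12(x_k+Tx_k)$. Then $\min(Tx_k-x_k)$ increases and $\max(Tx_k-x_k)$ decreases to a common limit, which is a staying value of $C$.

**Algorithm.** In our notation, MWW's Alg. 2 and its LRA modification (their App. E) read as follows.

> **Algorithm 1: Bounded Value Iteration (MWW)**
>
> **Input:** closed constant-support RMDP, precision $\varepsilon>0$
>
> 1. Compute the blocks, $F$, and $t$. Set $i\gets0$.
> 2. Set $L_0\gets0$ and $U_0\gets t$ on $F$, and $L_0,U_0\gets\infty$ elsewhere.
> 3. While $\max(U_i-L_i)>\varepsilon$, set $L_{i+1}\gets B_{\ell_i}L_i$, $\;U_{i+1}\gets B_{u_i}U_i$, and $i\gets i+1$.
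> 4. Return $(L_i,U_i)$.

For TR and SSP, and for LRA with exact staying values, $\ell_i=u_i=g$. In the *on-demand* version for LRA, $\ell_i(C)$ and $u_i(C)$ are the current bounds from Lem. 5. These inner iterations may follow any schedule that advances each of them infinitely often in an unending run. In all cases, $\ell_i\le g\le u_i$, both sequences converge to $g$, and they are infinite exactly where $g$ is.

**Theorem 1 (Implicit Anytime Algorithm; MWW, Thm. 4).** For every closed constant-support RMDP with a TR, SSP, or LRA objective, maximized or minimized, Alg. 1 is an implicit anytime algorithm. In particular, it terminates for every $\varepsilon>0$.

*Proof.* Let the loop run forever.

*Soundness.* We have $L_0\le V\le U_0$. By (B1) and Lem. 1, induction gives $L_i\le V\le U_i$ for all $i$. By (B3), $L_i$ and $U_i$ are infinite exactly outside $F$.

*Convergence.* Choose $K$ with $U_0\le V+K$ and $u_i\le g+K$ for all $i$. By (B1), (B2), and Lem. 1, we have $U_i\le V+K$ for all $i$. Also $L_i\ge0$. So the estimates

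$$x=\limsup_iU_i\qquad\text{and}\qquad y=\liminf_iL_i$$

are real on $F$ and $\infty$ elsewhere.

Given $\eta>0$, eventually $U_i\le x+\eta$ and $u_i\le g+\eta$, and then $U_{i+1}\le Bx+\eta$ by (B1) and (B2). Thus $x\le Bx$. Symmetrically, $By\le y$. Lem. 3 gives $x\le y$, and soundness gives $y\le V\le x$. Hence $L_i$ and $U_i$ both converge to $V$.

*Implicitness.* Minimizing each coordinate over each uncertainty set yields the supports and $p_{\min}$. Together with the rewards, these determine the blocks, $F$, and $t$. Each application of $B$ or $T$ takes at most one linear optimization per pair. ∎

## 6 Conclusion

MWW's stopping criterion follows from a first-exit decomposition and a comparison principle, in the same way for all objectives and both directions. Constant support is essential to this argument: it makes end components independent of the environment and lets the agent reach every exit of a component. MWW's separate results for polytopic sets with varying support are outside the scope of this paper.

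## A Correctness of the Initialization – Lem. 4

For TR and SSP, every staying value is $0$ or $\infty$. Given sets of blocks $Y$ and $X$, call an option *$(Y,X)$-good* if it is either

- $\mathit{stay}$ with staying value $0$, or
- an exit with all successors in $Y$ and at least one in $X$.

Starting from $X=\emptyset$, repeatedly add a block if all of its options (for $\mathit{opt}=\max$) or one of its options (for $\mathit{opt}=\min$) is $(Y,X)$-good. Call the final set $\mathrm{attr}(Y)$.

The map $\mathrm{attr}$ is monotone. Iterating it from the set of all blocks therefore reaches, in at most $n$ rounds, a fixpoint $Y^*$ that contains every $Y$ with $Y\subseteq\mathrm{attr}(Y)$. This takes polynomial time. We show that $Y^*=F$.

**Step 1: $F\subseteq Y^*$.** Suppose that $Z=F\setminus\mathrm{attr}(F)$ is non-empty. By Lem. 1, each $C\in Z$ has an option $o$ that is not $(F,\mathrm{attr}(F))$-good and satisfies $Q_V(o)\le V(C)<\infty$. Indeed, for $\max$ take any option that is not good, and for $\min$ take an optimal one.

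Since $Q_V(o)$ is finite and $o$ is not good, $o$ is an exit with all successors in $F$ and none in $\mathrm{attr}(F)$. They thus lie in $Z$. Distributions attaining the values $Q_V(o)$ now contradict Lem. 2 with $y=V$. Hence $F\subseteq\mathrm{attr}(F)$, and so $F\subseteq Y^*$.

**Step 2: The Bound on $Y^*$.** Number the blocks of $Y^*=\mathrm{attr}(Y^*)$ in the order in which they were added. For $\max$, consider any agent policy. For $\min$, let the agent always execute the good option that caused the current block to be added.

Against any environment, a path starting in $Y^*$ remains there, and each exit leads to a block of smaller number with conditional probability at least $p_{\min}$. The number cannot drop $n$ times in a row. So after any history, with probability at least $q=p_{\min}^{\,n}$, fewer than $n$ further exits occur. The total number $N$ of exits therefore satisfies $\Pr[N\ge kn]\le(1-q)^k$, which gives $\mathbb E[N]\le n/q$.

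Almost surely, the path ends up in a component whose option $\mathit{stay}$ is good. For SSP, this component is a target. The payoff is thus at most $r_{\max}N$, and $V\le n\,r_{\max}/q$ on $Y^*$. In particular, $Y^*\subseteq F$. ∎

## B Staying Values for Long-Run Average Reward – Lem. 5

The map $T$ is monotone and commutes with adding constants, so it is continuous. Put $d(x)=Tx-x$ and $\Phi x=x+\frac12d(x)$, so that $x_k=\Phi^k0$.

**Step 1: The Bounds Are Monotone.** The vector $T\Phi x-Tx$ lies between $\frac12\min d(x)$ and $\frac12\max d(x)$. Therefore

$$\tfrac12\big(d(x)+\min d(x)\big)\le d(\Phi x)\le\tfrac12\big(d(x)+\max d(x)\big).\tag{2}$$

As $0\le d(0)\le r_{\max}$, it follows that $\min d(x_k)\uparrow\ell$ and $\max d(x_k)\downarrow u$ for some $0\le\ell\le u\le r_{\max}$.

**Step 2: The Span Is Bounded.** Suppose that $0\le d(x)\le r_{\max}$. Let $D=x-\min x$ for $\mathit{opt}=\max$, and $D=\max x-x$ for $\mathit{opt}=\min$. For every internal pair $(s,a)$ and every $s'\in\mathrm{Post}(s,a)$, the definition of $T$ gives

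$$D(s)+r_{\max}\ge\min_{p\in\mathcal P(s,a)}p\cdot D\ge p_{\min}D(s').$$

Every state of $C$ is reachable from a zero of $D$ in fewer than $|C|$ internal steps. So $\max x-\min x=\max D$ is bounded by a constant independent of $x$.

**Step 3: The Bounds Meet.** By Step 2, the sequence $x_k-\min x_k$ has a limit point $h$. For each $j$, the vector $d(\Phi^jh)$ is a limit point of $d(x_k)$, so it has maximum $u$ and minimum $\ell$.

By (2), the non-empty sets $\{s: d(\Phi^jh)(s)=u\}$ decrease with $j$. Some state $s$ therefore belongs to all of them. Likewise, some state $s'$ has $d(\Phi^jh)(s')=\ell$ for all $j$. Thus

$$\Phi^jh(s)-\Phi^jh(s')=h(s)-h(s')+\tfrac j2(u-\ell).$$

By Step 2, the left side is bounded. Hence $\ell=u=:g$ and $Th=h+g$.

**Step 4: The Limit Is a Staying Value.** Extend $h$ by $0$ outside $C$. Under any two policies, let $p_t$ be the distribution chosen at time $t$, and put $\xi_t=h(s_{t+1})-p_t\cdot h$. These are uniformly bounded martingale differences. The averages of any such sequence tend to $0$ almost surely, by the inequality of Azuma (1967) and the Borel–Cantelli lemma. Moreover,

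$$\sum_{t<N}r(s_t,a_t)=\sum_{t<N}\big[r(s_t,a_t)+p_t\cdot h-h(s_t)\big]+\sum_{t<N}\xi_t+h(s_0)-h(s_N).$$

Consider a path from $C$ that uses only internal pairs. If the maximizing player always makes a choice attaining its optimum in $Th=h+g$, every bracket is at least $g$, whatever the opponent does. If the minimizing player does so, every bracket is at most $g$. Dividing by $N$ and letting $N\to\infty$ proves (S1) when that player is the agent, and (S2) when it is the environment. ∎
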